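\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\XX}{\mathscr{X}}
\newcommand{\Sm}{\mathscr{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\op}{\mathsf{op}}
\newcommand{\htop}{\mathsf{H}}
\newcommand{\Risk}{\mathsf{Risk}}
\newcommand{\Loss}{\mathsf{Loss}}
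\newcommand{\Sure}{\mathsf{Sure}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\veps}{\varepsilon}
\newcommand{\vphi}{\varphi}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\step}[1]{\medskip\noindent$\boldsymbol{#1^o}$.}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Tractable Denoising under an Unknown\\ System of Difference Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
What does it cost not to know a linear time-invariant system when denoising one of its trajectories?
Suppose that the system has order~$s$ and~$q$ variables, $m$ of which are arbitrary inputs, and that all~$q$ variables are observed at~$n$ instants in i.i.d.\ complex Gaussian noise of known variance~$\sigma^2$.
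An oracle that knows the system attains the total squared error~$\sigma^2(mn+s)$.
We construct a randomized estimator, using neither~$m$ nor~$s$ and computable in polynomial time in exact real arithmetic, whose expected squared error is at most
\[
\sigma^2\big(mn+O(q^2(s+1)\log^3(qn))\big).
\]
No stability, controllability, persistency of excitation or bound on the amplitude is assumed.
For fixed~$q$, $m<q$ and~$1\le s\le n$, the second term is minimax optimal up to logarithmic factors.
The result follows from an oracle inequality with leading constant one: on every signal, the estimator matches, up to the same remainder, the best order-$s$ Kalman smoother for white observation noise, chosen in hindsight.
The proof rests on an approximation theorem: for arbitrary matrix weights on the Fourier grid, one computable dictionary of local subspaces represents every rational function of order~$s$ with a nearly linear in~$s$ number of coefficients.
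\end{abstract}

\section{Introduction}
\label{sec:intro}

Nemirovski~\cite{nem} asked how well one can denoise a solution of an unknown scalar difference equation, and whether this can be done efficiently.
Ostrovskii~\cite{ost} answered both questions up to logarithmic factors.
We study what happens when one equation is replaced with a system.
\begin{quote}
\emph{A vector signal solves an unknown, possibly underdetermined, system of linear difference equations. Can a tractable estimator denoise it almost as well as if the system were known?}
\end{quote}
Let us make this precise. For~$n\ge2$, we observe a signal~$x=(x_0,\dots,x_{n-1})$, $x_t\in\C^q$, as
\begin{equation}
\label{eq:obs}
y_t=x_t+\sigma\xi_t,\qquad 0\le t<n.
\end{equation}
Here~$\sigma>0$ is known, and the entries of~$\xi$ are independent circular complex Gaussians with unit variance.
Let~$\Delta$ be the delay, $(\Delta x)_t=x_{t-1}$.
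A \emph{system of order at most~$s$ with~$m$ inputs}, $0\le m<q$, is a polynomial matrix~$R(z)$ of size~$(q-m)\times q$ whose rows~$R_i$ are linearly independent over~$\C(z)$ and have degrees~$\ell_i$ with~$\sum_i\ell_i\le s$.
Its trajectories form the subspace
\begin{equation}
\label{eq:system}
X(R):=\big\{x:\ (R_i(\Delta)x)_t=0\ \text{ for all~$i$ and all }\ell_i\le t<n\big\},
\end{equation}
of dimension at most~$mn+s$. Let~$\XX_{m,s}$ be the union of these subspaces over all such~$R$, and put
\[
\Risk(\wh x|\XX_{m,s}):=\sup_{x\in\XX_{m,s}}\E\|\wh x-x\|^2,
\qquad
\Risk^\star(\XX_{m,s}):=\inf_{\wh x}\Risk(\wh x|\XX_{m,s}),
\]
where~$\|x\|^2=\sum_t\|x_t\|^2$.

By a theorem of Willems~\cite{willems}, equations~$R(\Delta)x=0$ describe all shift-invariant subspaces of~$(\C^q)^{\mathbb Z}$ that are closed under pointwise convergence.
In particular, $\XX_{m,s}$ contains every input-output record of every linear state-space model with~$m$ inputs, $q-m$ outputs and~$s$ states, for any input and any initial state.
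The scalar problem is the case~$q=1$, $m=0$.

For~$m\ge1$ the problem changes its character.
The raw observations have risk~$\sigma^2qn$, and no estimator has worst-case risk below~$\sigma^2mn$, even when~$R$ is known.
A guarantee that loses a logarithmic, or even a large constant, factor therefore says nothing.
The quantity of interest is the \emph{excess risk}~$\Risk(\wh x|\XX_{m,s})-\sigma^2mn$.

\paragraph{Baseline: fitting the system.}
Since the inputs are noisy too, \eqref{eq:obs}--\eqref{eq:system} is a dynamic errors-in-variables model~\cite{soderstrom}. It is also the basic noisy-data model of behavioral data-driven control~\cite{md}.
Maximum likelihood amounts to projecting~$y$ onto~$\XX_{m,s}$. This nonconvex problem is known as global total least squares~\cite{rh} and is usually attacked by local search.
Even its exact solution is not good enough for our purpose.
Take~$q=2$, $m=1$, $s=0$ and~$x=0$.
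The loss of the projection is at least the larger of the noise energies in the two channels, so its excess risk is at least~$c\sigma^2\sqrt n$.
For stochastic inputs, there are local methods for tuning a Kalman smoother~\cite{bb}, and regret bounds for learning the Kalman predictor~\cite{ghai,tp}. These bounds concern causal prediction in non-explosive systems and involve constants that depend on the system.

\paragraph{Fitting a filter instead.}
In the scalar case, tractable estimators are obtained by fitting a linear time-invariant filter to the data~\cite{jn,hjno,ost}.
The key fact in~\cite{ost} is that the Christoffel function of an~$s$-dimensional shift-invariant subspace gives a reproducing filter with spectrum in~$[0,1]$ and spectral~$\ell_1$-mass~$O(s)$.
The resulting risk is~$\sigma^2s$ times a polylogarithmic factor.
With inputs, the dimension and this mass are both of order~$mn$, and the argument becomes vacuous.

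Oracle inequalities with leading constant one are available in the theory of aggregation: the best of~$M$ affine estimators with bounded gains can be matched up to~$O(\sigma^2\log M)$, see~\cite{lb,bellec}.
However, a net over the systems of order~$s$ has size exponential in~$s$.
We are not aware of an earlier estimator with running time polynomial in~$n,s$ and excess risk~$\sigma^2\,\mathrm{poly}(s,\log n)$ on~$\XX_{m,s}$, even for~$q=2$ and~$m=1$.

\paragraph{Towards our results.}
In the Fourier domain, the oracle projection onto~$X(R)$ acts through a rational matrix function of order~$2s$.
Rational functions are well approximated by piecewise polynomials (cf.~\cite{peller}), and local polynomial models are a standard tool in frequency-domain identification~\cite{ps}.
This suggests a search over partitions of the frequency axis.
The obstacle is that the error in the filter gets multiplied by the signal.
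The spectrum of~$x$ may be arbitrarily large, and its size and direction may change abruptly from one frequency to the next.
The precision required of the filter is thus unbounded, and it depends on the frequency and on the direction.
We need approximation in a matrix-weighted norm, at a cost that does not depend on the weights.

\subsection{Our results and organization of the paper}

Our main statistical result reads as follows.

\begin{theorem}[Summary of Theorem~\ref{th:oracle} and Corollaries~\ref{cor:minimax}--\ref{cor:kalman}]
\label{th:intro}
In model~\eqref{eq:obs}, there is a randomized estimator~$\wh x$, depending only on~$y$ and~$\sigma$ and computable in expected time polynomial in~$qn$ in exact real arithmetic (see Remark~\ref{rem:comp}), with the following properties.
\begin{itemize}
\item[(i)] For all~$0\le m<q$ and~$1\le s\le n$,
\[
mn+c\,s\log(en/s)\;\le\;\frac{\Risk^\star(\XX_{m,s})}{\sigma^2}\;\le\;\frac{\Risk(\wh x|\XX_{m,s})}{\sigma^2}\;\le\;mn+C\,q^2s\log^3(qn).
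\]
\item[(ii)] If~$x$ is drawn, independently of the noise, from any time-invariant linear Gaussian state-space model with~$s\ge1$ states, then
\[
\E\big\|\wh x-\E[x|y]\big\|^2\le C\sigma^2q^2s\log^3(qn).
\]
\end{itemize}
The constants~$c,C>0$ are absolute.
\end{theorem}

Thus, for a fixed number of channels, not knowing a system with noisy inputs costs about as much as not knowing the support of an~$s$-sparse vector.
By part~(ii), the output of the Kalman smoother is recovered from a single record with a \emph{total} squared error nearly linear in~$s$, however unstable or ill-conditioned the model is.

The analytic result behind this is Theorem~\ref{th:dict}.
Given arbitrary~$r\times r$ weights on the Fourier grid, it produces polynomially many subspaces, each supported on a frequency interval and of dimension~$O(r\log n\log(rn/\veps))$.
Any~$\C^r$-valued rational function of order~$s$ is approximated in the weighted norm, with relative error~$\veps$, by using~$O(1+s\log n)$ of them with disjoint supports.
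The proof takes from~\cite{ost} the idea of a Christoffel function that has values in~$[0,1]$ and total mass~$s$.
What is new is a hierarchy of such functions, in which the resolution at each level follows the weighted leverage scores of the previous level.

\paragraph{Paper organization.}
Section~\ref{sec:dict} proves the approximation theorem.
Section~\ref{sec:stat} defines the estimator and states its guarantees, which are proved in Section~\ref{sec:proofs}.
Appendix~\ref{apx} contains a deviation bound and the details on computation.

\subsection{Notation}

\paragraph{Vectors and constants.}
We write~$\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\op$ and~$\|\cdot\|_\sF$ for the operator and Frobenius norms, and~$\langle u,v\rangle=u^\htop v$.
The letters~$c,C$ in bounds denote positive absolute constants. Throughout, $L:=\lceil\log_2n\rceil$ and~$N:=qn$.

\paragraph{Fourier domain.}
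Let~$\T$ be the unit circle and~$\T_n:=\{z_k=e^{2\pi ik/n}:0\le k<n\}$.
An \emph{interval} is a set~$\{z_k:k_1\le k<k_2\}$ with~$0\le k_1<k_2\le n$.
We identify a signal with its unitary Fourier transform~$x(z):=n^{-1/2}\sum_tx_tz^t$, $z\in\T_n$.
For functions on~$\T_n$, squared Euclidean and Frobenius norms and traces are summed over~$z$, and~$\|A\|_\op:=\max_z\|A(z)\|_\op$.
A trigonometric polynomial of degree less than~$D$ is a linear combination of~$z^t$ with~$|t|<D$.

\paragraph{Rational functions.}
A scalar, vector or matrix function~$f$ on~$\T_n$ is \emph{rational of order~$s$ with denominator~$a$} if
\[
f(z)=b(z)/a(z)\quad\text{for all }z\in\T_n\text{ with }a(z)\ne0,
\]
where~$a\not\equiv0$ is a scalar polynomial, $b$ is a polynomial of the same shape as~$f$, and both have degree at most~$s$.
The values of~$f$ at the zeros of~$a$ are arbitrary.

\section{Local dictionaries for rational functions}
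\label{sec:dict}

A \emph{dictionary} is a finite family of \emph{pieces}~$\alpha=(I_\alpha,V_\alpha)$, where~$I_\alpha$ is an interval and~$V_\alpha$ is a linear space of~$\C^r$-valued functions supported on~$I_\alpha$.
A \emph{tiling}~$\tau$ is a set of pieces whose intervals partition~$\T_n$. We put~$V_\tau:=\bigoplus_{\alpha\in\tau}V_\alpha$.

\begin{theorem}
\label{th:dict}
Let~$W:\T_n\to\C^{r\times r}$ be arbitrary, let~$\veps\in(0,1)$, and set
\begin{equation}
\label{eq:Jd}
J:=\lceil\log_2(3rn/\veps)\rceil,\qquad d:=16\,rJ(L+1).
\end{equation}
There is a dictionary of at most~$(L+1)n^2$ pieces with~$\dim V_\alpha\le d$, one of them with~$I_\alpha=\T_n$, that has the following property.
For every~$s\ge0$ and every polynomial~$a\not\equiv0$ of degree at most~$s$, there is a tiling~$\tau$ with~$|\tau|\le1+420\,sL$ such that
\begin{equation}
\label{eq:approx}
\dist(Wf,V_\tau)\le\veps\|Wf\|
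\end{equation}
for all~$f:\T_n\to\C^r$ that are rational of order~$s$ with denominator~$a$.
The dictionary is computed from~$W$ by~$\mathrm{poly}(r,n,J)$ arithmetic operations and Hermitian eigendecompositions.
\end{theorem}

The subspaces depend on~$W$, but none of the bounds does.
The proof combines two propositions.
The first replaces the unknown denominator with a known one outside a few cells of a given partition.
The second bounds the local dimension of a space with a known denominator.

\subsection{A Christoffel function with variable resolution}

We use the weighted Hilbert inequality of Montgomery and Vaughan~\cite[Thm.~1]{mv}.
Let~$\theta_j$ be real numbers that are distinct modulo~$2\pi$, and let~$2\pi\delta_j$ be the distance modulo~$2\pi$ from~$\theta_j$ to the nearest other one. Then, for all complex~$u_j$,
\begin{equation}
\label{eq:mv}
\bigg|\sum_{j\ne k}\frac{\bar u_ju_k}{\sin((\theta_j-\theta_k)/2)}\bigg|\le\frac32\sum_j\frac{|u_j|^2}{\delta_j}.
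\end{equation}

\begin{proposition}
\label{prop:christoffel}
Let~$\cP$ be a partition of~$\T_n$ into intervals, called cells, and let~$D:=|\cP|(L+1)$.
There is an explicit function~$\kappa>0$ on~$\T$, depending only on~$\cP$, with the following property.
For every~$s\ge0$ and every polynomial~$a\not\equiv0$ of degree at most~$s$, there is~$\vphi:\T_n\to[0,1]$ such that:
\begin{itemize}
\item[(a)] at most~$210\,s$ cells contain a point with~$\vphi>1/2$;
\item[(b)] if~$f$ is rational of order~$s$ with denominator~$a$, then, for every integer~$J\ge1$, the function~$\kappa^J(1-\vphi^J)f$ agrees on~$\T_n$ with a trigonometric polynomial of degree less than~$JD$.
\end{itemize}
\end{proposition}

\begin{proof}
$\boldsymbol{1^o}$. To the cell that starts at~$z_k$ we attach the \emph{cut point}~$\zeta=e^{2\pi i(k-1/2)/n}$.
Consider the~$D$ numbers~$\beta=(1-2^{-l})\zeta$, counted with multiplicity, where~$\zeta$ is a cut point and~$0\le l\le L$. Put
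\[
Q(z):=\prod_\beta(1-\bar\beta z),\qquad
\Theta(z):=\prod_\beta\frac{z-\beta}{1-\bar\beta z},\qquad
\cK:=\{p/Q:\deg p<D\}\subset L_2(\T),
\]
with the normalized measure on~$\T$.
This is the model space of the Blaschke product~$\Theta$. Its reproducing kernel at~$w\in\T$ is given by (see e.g.~\cite{gmr})
\[
k_w(z)=\frac{1-\overline{\Theta(w)}\Theta(z)}{1-\bar wz},\qquad
\|k_w\|^2=\sum_\beta\frac{1-|\beta|^2}{|w-\beta|^2}.
\]
Define~$\kappa(w):=|Q(w)|^2\|k_w\|^2>0$.
It equals the sum of~$|p(w)|^2$ over an orthonormal basis~$\{p/Q\}$ of~$\cK$, so it is a trigonometric polynomial of degree less than~$D$.

For~$w\in\T_n$, let~$\varrho(w)\in[\pi/n,\pi]$ be the arc distance to the nearest cut point~$\zeta$.
Choose~$l\in\{0,\dots,L\}$ with~$2^{-l}\le\varrho(w)/\pi<2^{1-l}$. The single term~$\beta=(1-2^{-l})\zeta$ gives
\begin{equation}
\label{eq:kernel-lower}
\|k_w\|^2\ge\frac{\varrho(w)/(2\pi)}{(1+1/\pi)^2\varrho(w)^2}\ge\frac1{11\varrho(w)}.
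\end{equation}

\step{2} Let~$w_j=e^{i\theta_j}$ be grid points from distinct cells.
Both arcs between any two of them contain a cut point, so~$2\pi\delta_j\ge\varrho(w_j)$. For~$j\ne k$,
\[
\langle k_{w_j},k_{w_k}\rangle
=\frac i2\cdot\frac{e^{-i(\theta_j-\theta_k)/2}\big(1-\Theta(w_j)\overline{\Theta(w_k)}\big)}{\sin((\theta_j-\theta_k)/2)}.
\]
Since~$|\Theta|=1$ on~$\T$, the off-diagonal part of~$\|\sum_ju_jk_{w_j}\|^2$ consists of two forms of the type~\eqref{eq:mv}, each with a factor of modulus~$1/2$ and with the~$u_j$ multiplied by unimodular numbers.
Taking~$u_j=c_j/\|k_{w_j}\|$ and using~\eqref{eq:kernel-lower}, we get
\[
\Big\|\sum_jc_j\frac{k_{w_j}}{\|k_{w_j}\|}\Big\|^2\le(1+33\pi)\sum_j|c_j|^2\le105\sum_j|c_j|^2.
\]
(For a single point this is trivial.) By duality,
\begin{equation}
\label{eq:bessel}
\sum_j\frac{|g(w_j)|^2}{\|k_{w_j}\|^2}\le105\,\|g\|^2\qquad\text{for all }g\in\cK.
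\end{equation}

\step{3} The subspace~$\cK_a:=\{ap/Q:\deg p<D-s\}$, which is~$\{0\}$ if~$D\le s$, has codimension at most~$s$ in~$\cK$.
Let~$\Pi$ be the orthoprojector onto its orthogonal complement in~$\cK$, and set
\[
\vphi(w):=\frac{\|\Pi k_w\|^2}{\|k_w\|^2}\in[0,1].
\]
Summing~\eqref{eq:bessel} over an orthonormal basis of the range of~$\Pi$ gives~$\sum_j\vphi(w_j)\le105\,s$ for any points from distinct cells. This proves~(a).

Next, let~$\{ap_l/Q\}$ be an orthonormal basis of~$\cK_a$. Then~$\kappa(1-\vphi)=\sum_l|ap_l|^2$.
Hence~$\kappa\vphi$ is a trigonometric polynomial of degree less than~$D$. If~$f$ has numerator~$b$, the same is true of
\[
\kappa(1-\vphi)f=\sum_l(bp_l)\,\overline{ap_l}.
\]
This identity also holds at the zeros of~$a$, where both sides vanish. Now~(b) follows from
\[
\kappa^J(1-\vphi^J)f=\kappa(1-\vphi)f\cdot\sum_{l=0}^{J-1}(\kappa\vphi)^l\kappa^{J-1-l}.\qedhere
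\]
\end{proof}

\subsection{Local dimension of a weighted polynomial space}

The next proposition uses the decay of singular values under displacement structure~\cite{bt}.
We apply it in the way that~\cite{krd} does for the eigenvalues of the prolate matrix.
The point to observe is that the argument is unaffected by weights.

\begin{proposition}
\label{prop:local}
Let~$g_1,\dots,g_r:\T_n\to\C^r$ be arbitrary, let~$T,J\ge1$ be integers, and let~$P$ be the orthoprojector onto
$U:=\operatorname{span}\{z^tg_l(z):|t|<T,\ 1\le l\le r\}$.
For an interval~$I$, let~$P_{II}$ be the corresponding diagonal block of~$P$, and let~$V$ be spanned by its eigenvectors with eigenvalues greater than~$2rn4^{-J}$. Then
\[
\dim V\le2\tr P_{II}+8rLJ,\qquad
\dist(\ones_Iu,V)\le2^{-J}\sqrt{2rn}\,\|u\|\quad\text{for all }u\in U.
\]
\end{proposition}

\begin{proof}
The distance bound holds because~$P_{II}=(\ones_IP)(\ones_IP)^\htop$.
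The dimension bound is clear if~$I=\T_n$, so assume that~$I^c:=\T_n\setminus I$ is nonempty.

\step{1} Let~$Z$ be multiplication by~$z$.
Each of~$ZU$ and~$Z^\htop U$ lies in the sum of~$U$ and a space of dimension at most~$r$. Therefore
\[
E:=ZP-PZ=(1-P)ZP-PZ(1-P)
\]
has rank at most~$2r$. Its~$r\times r$ blocks are~$E(z,z')=(z-z')P(z,z')$.

\step{2} Consider the open arc that contains~$I$ and ends at the neighboring points of~$I^c$.
Let~$h(\cdot)$ be the distance along this arc to its closer end.
The sets~$\{h_0\le h\le2h_0\}$ with~$h_0=\pi2^{-l}$, $1\le l\le L$, cover~$I$, and each is a union of at most four arcs of length at most~$h_0/2$.
Let~$w$ be the midpoint of one of these arcs. For~$z$ in that arc and~$z'\in I^c$, we have~$|z-w|\le h_0/4$ and~$|z'-w|\ge2h_0/\pi$.
So~$\omega:=(z-w)/(z'-w)$ satisfies~$|\omega|\le1/2$, and
\[
(1-\omega^J)P(z,z')=-\sum_{t=0}^{J-1}(z-w)^t\,E(z,z')\,(z'-w)^{-t-1}.
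\]
As a block matrix in~$(z,z')$, the right-hand side has rank at most~$2rJ$.
Assign each~$z\in I$ to one of the at most~$4L$ arcs.
We obtain a matrix of rank at most~$8rLJ$ whose Frobenius distance from~$P_{II^c}$ is at most~$2^{-J}\|P\|_\sF\le2^{-J}\sqrt{rn}$.

\step{3} Since~$P^2=P$, we have~$P_{II}-P_{II}^2=P_{II^c}P_{II^c}^\htop$.
Thus at most~$8rLJ$ eigenvalues~$\lambda$ of~$P_{II}$ satisfy~$\lambda(1-\lambda)>rn4^{-J}$.
These include all eigenvalues in~$(2rn4^{-J},1/2]$. At most~$2\tr P_{II}$ eigenvalues exceed~$1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:dict}: construction of the dictionary}

\step{1} \emph{Partitions.}
We build partitions~$\cP_L,\dots,\cP_0$ with~$|\cP_j|\le2^j$; they need not be nested.
Let~$\cP_L$ consist of singletons.
Given~$\cP_j$ with~$j\ge1$, take~$\kappa_j$ and~$D_j$ from Proposition~\ref{prop:christoffel}, and let
\[
U_j:=\big\{\kappa_j^{-J}Wg:\ g\text{ is a $\C^r$-valued trigonometric polynomial of degree less than }JD_j\big\}.
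\]
With~$\mu:=4rJ(L+1)$, we have~$\dim U_j\le2rJD_j\le2^{j-1}\mu$.
Let~$P_j$ be the orthoprojector onto~$U_j$, and give the point~$z$ the mass~$\tr P_j(z,z)\le r$. The total mass is~$\dim U_j$.
To form~$\cP_{j-1}$, scan~$z_0,\dots,z_{n-1}$ and close a cell as soon as its mass exceeds~$\mu$; the remaining points, if any, form the last cell.
Fewer than~$2^{j-1}$ cells have mass above~$\mu$, so~$|\cP_{j-1}|\le2^{j-1}$. Each cell has mass at most~$\mu+r$.
In particular, $\cP_0=\{\T_n\}$.

\step{2} \emph{Pieces.}
To each cell of~$\cP_j$ with~$j<L$, attach the space given by Proposition~\ref{prop:local} for this cell and~$U=U_{j+1}$.
Its dimension is at most~$2(\mu+r)+8rLJ\le d$.
To each singleton of~$\cP_L$, attach the whole of~$\C^r$.
The dictionary has one piece for each level~$j\in\{0,\dots,L\}$ and each interval~$I$ inside a cell of~$\cP_j$. Its space is the restriction to~$I$ of the space attached to that cell.
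The claims about size and computation follow.

\step{3} \emph{The tiling.}
Fix~$s$ and~$a$. For~$1\le j\le L$, let~$\vphi_j$ be given by Proposition~\ref{prop:christoffel} for~$\cP_j$.
Call a cell of~$\cP_j$ \emph{bad} if it contains a point with~$\vphi_j>1/2$, and declare the only cell of~$\cP_0$ bad as well.
Cutting~$\T_n$ at both ends of every bad cell gives at most~$1+420\,sL$ intervals.
Each such interval~$I$ is either contained in, or disjoint from, any given bad cell.
Let~$j(I)$ be the largest level at which~$I$ lies in a bad cell.
We let~$\tau$ consist of the pieces with intervals~$I$ and levels~$j(I)$.

\step{4} \emph{The error.}
Let~$f$ be rational of order~$s$ with denominator~$a$, and let~$(I,V)\in\tau$ have level~$j$.
If~$j=L$, then~$\ones_IWf\in V$.
Otherwise~$I$ meets no bad cell of~$\cP_{j+1}$, so~$\vphi_{j+1}\le1/2$ on~$I$.
By Proposition~\ref{prop:christoffel}(b), the function~$u:=(1-\vphi_{j+1}^J)Wf$ belongs to~$U_{j+1}$.
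Since~$\vphi_{j+1}$ is a scalar in~$[0,1]$, we have, whatever the weights are,
\[
\|u\|\le\|Wf\|,\qquad\|\ones_I(Wf-u)\|\le2^{-J}\|Wf\|.
\]
Proposition~\ref{prop:local} now gives~$\dist(\ones_IWf,V)\le2^{-J}(1+\sqrt{2rn})\|Wf\|$.
Summing the squares over at most~$n$ intervals, we get~$\dist(Wf,V_\tau)\le3rn2^{-J}\|Wf\|\le\veps\|Wf\|$.
\qed

\section{Statistical guarantees}
\label{sec:stat}

\paragraph{Roadmap.}
Section~\ref{sec:estimator} introduces the estimator and an oracle inequality that holds for every signal.
Sections~\ref{sec:minimax} and~\ref{sec:kalman} apply it to unknown systems and to Kalman smoothing.

\subsection{The estimator and its oracle inequality}
\label{sec:estimator}

We compete with the following class of estimates.

\begin{definition}
Let~$\Sm_s(y)$ be the set of signals of the form
\[
\wt x(z)=\Phi(z)y(z)+\gamma(z),\qquad z\in\T_n,
\]
where the~$q\times(q+1)$ matrix function~$[\Phi\ \gamma]$ is rational of order~$s$ and~$\|\Phi\|_\op\le1$.
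\end{definition}

The term~$\gamma$ will account exactly for the boundary effects of a finite record, a device familiar from frequency-domain identification~\cite{ps}.
By rescaling, we describe the estimator for~$\sigma=1$.

\paragraph{Step 1: a pilot sample.}
Draw an independent copy~$\eta$ of~$\xi$, and set
\[
y':=y+N\eta,\qquad y'':=y-\eta/N,\qquad\varsigma^2:=1+N^{-2}.
\]
The samples~$y',y''$ are jointly Gaussian and uncorrelated, hence independent. The noise in~$y''$ has variance~$\varsigma^2$.
Such splitting is standard in aggregation~\cite{nem}.
Here it is very unbalanced, so that the main sample~$y''$ loses almost nothing.

\paragraph{Step 2: the dictionary.}
Apply Theorem~\ref{th:dict} with
\begin{equation}
\label{eq:weights}
r=q+1,\qquad\veps=\frac1{40N^4},\qquad
W(z)=\begin{bmatrix}\mathrm{Id}_q&0\\y'(z)^{\mathsf T}&1\end{bmatrix}.
\end{equation}
A \emph{filter} is a~$q\times(q+1)$ matrix function~$\Psi=[A_\Psi\ b_\Psi]$ on~$\T_n$. It acts on signals by
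\[
\Psi[v](z):=A_\Psi(z)\big(v(z)-y'(z)\big)+b_\Psi(z),
\]
and we use it to estimate the noise.
Let~$\cV_\alpha$ be the space of filters whose transposed rows all lie in~$V_\alpha$, so that~$\dim\cV_\alpha\le qd$. Put~$\cV_\tau:=\bigoplus_{\alpha\in\tau}\cV_\alpha$.

\paragraph{Step 3: a convex program.}
Let~$\lambda:=2C_0qd$, where~$C_0$ is the absolute constant of Lemma~\ref{lem:offset}.
Over weights~$p_\alpha\ge0$ and filters~$\Gamma_\alpha\in\cV_\alpha$, consider the problem
\begin{equation}
\label{opt}
\begin{aligned}
\text{minimize}\quad
&F:=\frac12\Big\|\sum_\alpha\Gamma_\alpha[y'']\Big\|^2
+\sum_\alpha\left(\frac{\|\Gamma_\alpha[y'']\|^2}{2p_\alpha}-2\varsigma^2\Re\tr A_{\Gamma_\alpha}+\lambda p_\alpha\right)\\
\text{subject to}\quad
&\|A_{\Gamma_\alpha}\|_\op\le3p_\alpha\ \text{ for all }\alpha,\qquad
\sum_{\alpha:\,z\in I_\alpha}p_\alpha=1\ \text{ for all }z\in\T_n,
\end{aligned}
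\end{equation}
where~$0/0=0$ and~$v/0=+\infty$ for~$v>0$.
Take a feasible point whose value is within~$1$ of the infimum, and output
\begin{equation}
\label{eq:estimator}
\wh x:=y''-\sum_\alpha\Gamma_\alpha[y''].
\end{equation}

The objective is the~$Q$-aggregation criterion~\cite{drz}, in its form for affine estimators~\cite{bellec}, applied to all filters on all tilings.
There are exponentially many tilings, but they are the paths in a small graph, and the criterion depends on a distribution over paths only through the induced flow.
This use of flows is familiar from online learning~\cite{kwk}.

\begin{remark}[Computation]
\label{rem:comp}
We count exact operations on real numbers and treat Hermitian eigendecomposition as a polynomial-time primitive; bit complexity is not analyzed.
Problem~\eqref{opt} is a semidefinite program of size polynomial in~$N$.
The expected running time of the whole procedure is polynomial in~$N$, uniformly in~$y$; see Appendix~\ref{apx:comp}.
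\end{remark}

\begin{theorem}
\label{th:oracle}
In model~\eqref{eq:obs}, let~$x\in(\C^q)^n$ be arbitrary and~$\delta\in(0,1)$.
With probability at least~$1-\delta$, simultaneously for all~$s\ge0$ and all~$\wt x\in\Sm_s(y)$, the estimator~\eqref{eq:estimator} satisfies
\begin{equation}
\label{eq:oracle}
\|\wh x-x\|^2\le\|\wt x-x\|^2+C\sigma^2\big(q^2(s+1)\log^3(qn)+\log(\delta^{-1})\big).
\end{equation}
\end{theorem}

\paragraph{Discussion.}
The competitor may be chosen with knowledge of both~$x$ and~$y$.
We need this freedom, because the boundary term~$\gamma$ of an oracle depends on the data.
Unlike the oracle inequalities of~\cite{hjno}, the bound does not require~$x$ to be near a low-dimensional shift-invariant subspace. It is also additive in the \emph{squared} loss, which matters when that loss is of order~$n$.

\subsection{Minimax risk on~$\XX_{m,s}$}
\label{sec:minimax}

\begin{proposition}
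\label{prop:projection}
Let~$R$ be a system of order at most~$s$ with~$m$ inputs.
Then~$\dim X(R)\le mn+s$, and the orthogonal projection of any~$y$ onto~$X(R)$ belongs to~$\Sm_{2s}(y)$.
\end{proposition}

\begin{corollary}
\label{cor:minimax}
For every~$x\in(\C^q)^n$, every~$0\le m<q$ and every~$s\ge0$,
\begin{equation}
\label{eq:upper}
\E\|\wh x-x\|^2\le\dist^2(x,\XX_{m,s})+\sigma^2\big(mn+Cq^2(s+1)\log^3(qn)\big).
\end{equation}
Conversely, $\Risk^\star(\XX_{m,s})\ge\sigma^2(mn+c\,s\log(en/s))$ for~$0\le m<q$ and~$1\le s\le n$.
\end{corollary}

\begin{remark}
For fixed~$q$, the two bounds on the excess risk differ by a factor~$O(\log^3n)$.
We do not claim that the factor~$q^2$ is optimal.
The estimator does not identify the system, and~$\wh x$ need not lie in~$\XX_{m,s}$.
Identification is impossible under our assumptions, since they allow~$x=0$.
\end{remark}

\subsection{Kalman smoothing without a model}
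\label{sec:kalman}

A \emph{Gaussian model of order~$s$} is given by
\begin{equation}
\label{eq:ss}
h_{t+1}=\sA h_t+\sB u_t,\qquad x_t=\sC h_t+\sD u_t,\qquad h_t\in\C^s.
\end{equation}
The matrices are arbitrary, the~$u_t$ are i.i.d.\ standard circular Gaussian vectors of any dimension, and~$h_0$ is an independent circular Gaussian vector with any mean and covariance.
The \emph{Kalman smoother} of the model is the affine map~$y\mapsto\E[x|y]$ computed from~\eqref{eq:obs} and~\eqref{eq:ss}, with~$x$ independent of~$\xi$.

\begin{proposition}
\label{prop:kalman}
The Kalman smoother of any Gaussian model of order~$s$ maps every~$y$ into~$\Sm_{2s}(y)$.
\end{proposition}

Hence~\eqref{eq:oracle} holds, on every deterministic signal, against the best order-$s$ Kalman smoother chosen in hindsight.
When the model is correct, the estimator recovers the output of the smoother itself.

\begin{corollary}
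\label{cor:kalman}
If~$x$ follows a Gaussian model of order~$s$ and is independent of~$\xi$, then
\[
\E\big\|\wh x-\E[x|y]\big\|^2\le C\sigma^2q^2(s+1)\log^3(qn).
\]
\end{corollary}

\section{Proofs of statistical results}
\label{sec:proofs}

Throughout this section, $\sigma=1$.

\subsection{Proof of Theorem~\ref{th:oracle}}

Let~$\xi'':=y''-x$ and~$t:=\log(3/\delta)$. For a filter~$\Psi$, define
\begin{align*}
\Sure(\Psi)&:=\|\Psi[y'']\|^2-2\varsigma^2\Re\tr A_\Psi,\\
\Xi(\Psi)&:=\Re\big(\langle\xi'',\Psi[y'']\rangle-\varsigma^2\tr A_\Psi\big).
\end{align*}
The functional~$\Xi$ is real-linear, and
\begin{equation}
\label{eq:loss}
\Loss(\Psi):=\|y''-\Psi[y'']-x\|^2=\|\xi''\|^2+\Sure(\Psi)-2\,\Xi(\Psi).
\end{equation}

\step{1} \emph{The good event.}
Conditionally on~$y'$, the dictionary is fixed and~$\xi''$ is white Gaussian noise with variance~$\varsigma^2$.
For each pair of tilings~$\tau,\tau^*$, apply Lemma~\ref{lem:offset} to~$\cV_\tau+\cV_{\tau^*}$ with~$u=2qd(|\tau|+|\tau^*|)+t$.
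If~$M\le(L+1)n^2$ is the number of pieces, there are at most~$M^k$ tilings with~$k$ pieces, and~$Me^{-2qd}\le1/2$ by~\eqref{eq:Jd}.
So the failure probabilities sum to at most~$e^{-t}$. Outside this event,
\begin{equation}
\label{eq:good}
2|\Xi(\Psi)|\le\tfrac14\|\Psi[y'']\|^2+\lambda(|\tau|+|\tau^*|)+C_0t
\end{equation}
for all~$\tau,\tau^*$ and all~$\Psi\in\cV_\tau+\cV_{\tau^*}$ with~$\|A_\Psi\|_\op\le6$.
By Gaussian concentration, with probability at least~$1-2e^{-t}$ we also have
\begin{equation}
\label{eq:norms}
\max\{\|\xi\|,\|\eta\|\}\le\sqrt N+\sqrt t.
\end{equation}
From now on we assume~\eqref{eq:good} and~\eqref{eq:norms}, which hold together with probability at least~$1-\delta$.

\step{2} \emph{The solution is a mixture of tilings.}
Let~$(p_\alpha,\Gamma_\alpha)$ be the computed point, $\wh F$ its value, and~$\wh\Psi:=\sum_\alpha\Gamma_\alpha$.
View a piece with interval~$\{z_k:k_1\le k<k_2\}$ as an edge from~$k_1$ to~$k_2$ in an acyclic graph on~$\{0,\dots,n\}$.
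Subtracting consecutive equality constraints in~\eqref{opt} shows that~$(p_\alpha)$ is a unit flow from~$0$ to~$n$, hence a convex combination of paths.
Thus there is a random tiling~$\tau$ that contains each piece~$\alpha$ with probability~$p_\alpha$. We write~$\E_\tau$ for the average over this tiling only.

If~$p_\alpha=0$, then~$A_{\Gamma_\alpha}=0$ and~$\Gamma_\alpha[y'']=0$, so~$\Gamma_\alpha=0$.
Set~$\Psi_\tau:=\sum_{\alpha\in\tau}\Gamma_\alpha/p_\alpha\in\cV_\tau$.
The pieces of a tiling have disjoint supports, so
\[
\|A_{\Psi_\tau}\|_\op\le3,\qquad
\E_\tau\Psi_\tau=\wh\Psi,\qquad
\E_\tau\|\Psi_\tau[y'']\|^2=\sum_\alpha\frac{\|\Gamma_\alpha[y'']\|^2}{p_\alpha}.
\]
Consequently,
\begin{equation}
\label{eq:Fhat}
\wh F=\Sure(\wh\Psi)+\tfrac12\E_\tau\|(\Psi_\tau-\wh\Psi)[y'']\|^2+\lambda\E_\tau|\tau|.
\end{equation}

\step{3} \emph{Comparison with a tiling.}
Let~$\tau^*$ be any tiling, and let~$\Psi^*\in\cV_{\tau^*}$ satisfy~$\|A_{\Psi^*}\|_\op\le3$.
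This pair defines a feasible point of~\eqref{opt} with value~$F^*=\Sure(\Psi^*)+\lambda|\tau^*|$.
Evaluate~$F$ at the midpoint of the two feasible points. Its first term is quadratic and the rest is convex, so
\[
\wh F-1\le\tfrac12(\wh F+F^*)-\tfrac18\|(\wh\Psi-\Psi^*)[y'']\|^2.
\]
Together with~\eqref{eq:Fhat} and the bias-variance identity for~$\E_\tau$, this gives
\[
\Sure(\wh\Psi)+\E_\tau\Big[\tfrac14\|(\Psi_\tau-\Psi^*)[y'']\|^2+\lambda|\tau|\Big]\le\Sure(\Psi^*)+\lambda|\tau^*|+2.
\]
By~\eqref{eq:loss} and the linearity of~$\Xi$,
\[
\Loss(\wh\Psi)-\Loss(\Psi^*)\le\lambda|\tau^*|+2
+\E_\tau\Big[2|\Xi(\Psi_\tau-\Psi^*)|-\tfrac14\|(\Psi_\tau-\Psi^*)[y'']\|^2-\lambda|\tau|\Big].
\]
Applying~\eqref{eq:good}, we conclude that
\begin{equation}
\label{eq:tiling-oracle}
\|\wh x-x\|^2\le\Loss(\Psi^*)+2\lambda|\tau^*|+C_0t+2.
\end{equation}
Note that~$\lambda\le Cq^2\log^2N$ by~\eqref{eq:Jd} and~\eqref{eq:weights}.

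\step{4} \emph{Two easy cases.}
Let~$\wt x=\Phi y+\gamma\in\Sm_s(y)$.
In~\eqref{eq:tiling-oracle} we may take a one-piece tiling and~$\Psi^*=0$, for which~$\Loss(0)=\|\xi-\eta/N\|^2\le4(\sqrt N+\sqrt t)^2$.
This proves~\eqref{eq:oracle} if~$t>N$. It also proves~\eqref{eq:oracle} if~$t\le N$ and~$\|\wt x-x\|>4\sqrt N$.
So we may assume that
\[
\|\xi\|\le2\sqrt N,\qquad\|\eta\|\le2\sqrt N,\qquad\|\wt x-x\|\le4\sqrt N.
\]

\step{5} \emph{Approximating the competitor.}
Put~$A:=\mathrm{Id}_q-\Phi$ and~$\Psi:=[A\ \ Ay'-\gamma]$, so that~$v-\Psi[v]=\Phi v+\gamma$ for every~$v$.
We have~$\|A\|_\op\le2$ and~$\|\Psi[y]\|=\|y-\wt x\|\le6\sqrt N$.
Since~$b_\Psi=\Psi[y]+NA\eta$ and~$N\ge2$,
\[
\|\Psi\|_\sF\le\|A\|_\sF+\|b_\Psi\|\le2\sqrt N+6\sqrt N+4N^{3/2}\le8N^{3/2}.
\]
This bound does not involve the amplitude of~$x$.

The transposed rows of~$\Psi$ equal~$Wf$, where~$f$ runs over the transposed rows of~$[A\ \ {-\gamma}]$.
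These~$f$ are rational of order~$s$ with a common denominator.
Theorem~\ref{th:dict} provides a tiling with~$|\tau^*|\le1+420\,sL$ and a filter~$\Psi^*\in\cV_{\tau^*}$ with~$\|\Psi-\Psi^*\|_\sF\le8\veps N^{3/2}\le1$.
In particular, $\|A_{\Psi^*}\|_\op\le3$.
As~$\|y''-y'\|\le2N\|\eta\|\le4N^{3/2}$,
\[
\|(\Psi-\Psi^*)[y'']\|\le(1+4N^{3/2})\cdot8\veps N^{3/2}\le1/N.
\]
Therefore
\[
\|y''-\Psi^*[y'']-\wt x\|\le\|\Phi\eta\|/N+1/N\le3/\sqrt N,
\]
and~$\Loss(\Psi^*)\le(\|\wt x-x\|+3/\sqrt N)^2\le\|\wt x-x\|^2+29$.
Substituting this into~\eqref{eq:tiling-oracle} proves~\eqref{eq:oracle}.
\qed

\subsection{Proof of Proposition~\ref{prop:projection}}

\step{1} Suppose that~$\sum_{i,t}c_{i,t}(R_i(\Delta)x)_t=0$ for all~$x$, where the sum runs over the equations in~\eqref{eq:system}.
Taking~$x_t=z^{-t}v$ with arbitrary~$v\in\C^q$ gives~$\sum_i(\sum_tc_{i,t}z^{-t})R_i(z)=0$ for all~$z\ne0$, so all~$c_{i,t}$ vanish.
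The equations are thus independent. There are at least~$(q-m)n-s$ of them, whence~$\dim X(R)\le mn+s$.

\step{2} On~$\T_n$, the product~$R_i(z)x(z)$ is the Fourier transform of the cyclic convolution of~$R_i$ and~$x$.
For~$\ell_i\le t<n$, this convolution equals~$(R_i(\Delta)x)_t$.
Let~$\wt x$ be the projection of~$y$ onto~$X(R)$.
Then~$R(z)\wt x(z)=g(z)$ on~$\T_n$, where~$g_i$ is a polynomial of degree less than~$\ell_i$.
Moreover, $X(R)$ contains every~$v$ with~$R(z)v(z)=0$ on~$\T_n$, so~$y(z)-\wt x(z)\perp\ker R(z)$ for each~$z\in\T_n$.
If~$\Phi(z)$ is the orthoprojector onto~$\ker R(z)$, it follows that~$\wt x=\Phi y+\gamma$ with~$\gamma:=(\mathrm{Id}_q-\Phi)\wt x$.
Wherever~$R(z)$ has full row rank,
\[
[\mathrm{Id}_q-\Phi\ \ \gamma]=\frac{R^\htop\operatorname{adj}(RR^\htop)\,[R\ \ g]}{\det(RR^\htop)}.
\]
On~$\T$, the~$(i,j)$ entry of~$RR^\htop$ involves only the powers of~$z$ in~$[-\ell_j,\ell_i]$.
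Hence the~$(i,j)$ entry of the adjugate involves only the powers in~$[-(s-\ell_i),s-\ell_j]$, and the numerator and denominator above involve only the powers in~$[-s,s]$.
The denominator vanishes exactly where~$R(z)$ loses rank, which happens at finitely many points.
Multiplying both by~$z^s$ shows that~$[\Phi\ \gamma]$ is rational of order~$2s$.
\qed

\subsection{Proof of Proposition~\ref{prop:kalman}}

Let~$h_t,u_t,\wt x_t$ now denote the posterior means. They satisfy~\eqref{eq:ss}. Put~$e:=y-\wt x$.
The mean of a Gaussian law is its mode, so, with~$h_0$ held fixed, $u$ minimizes~$\|e\|^2+\|u\|^2$.
The first-order condition reads
\[
u_t=\sD^\htop e_t+\sB^\htop g_t,\qquad\text{where}\quad
g_t:=\sum_{t<t'<n}(\sA^\htop)^{t'-t-1}\sC^\htop e_{t'}.
\]
Note that~$g_{t-1}=\sA^\htop g_t+\sC^\htop e_t$ for~$0\le t<n$.
Taking Fourier transforms, we obtain for~$z\in\T_n$
\[
\begin{aligned}
(\mathrm{Id}-z\sA)h(z)-z\sB u(z)&=c_1,\qquad&u(z)-\sD^\htop e(z)-\sB^\htop g(z)&=0,\\
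(z\,\mathrm{Id}-\sA^\htop)g(z)-\sC^\htop e(z)&=c_2,&e(z)+\sC h(z)+\sD u(z)&=y(z).
\end{aligned}
\]
Here~$c_1=n^{-1/2}(h_0-h_n)$ and~$c_2=-n^{-1/2}g_{-1}$ do not depend on~$z$.
This is a square linear system in~$(h,g,u,e)$. Its matrix has~$2s$ rows of degree at most one, and its other rows are constant.
So its determinant~$a(z)$ and all cofactors have degree at most~$2s$.
Wherever~$a(z)\ne0$, Cramer's rule gives~$\wt x(z)=\Phi(z)y(z)+\gamma(z)$, where~$a\cdot[\Phi\ \gamma]$ is a polynomial of degree at most~$2s$.

For all but finitely many~$z\in\T$, the matrices~$\mathrm{Id}-z\sA$ and~$z\,\mathrm{Id}-\sA^\htop=z(\mathrm{Id}-z\sA)^\htop$ are invertible.
At such points, put~$G:=\sD+z\sC(\mathrm{Id}-z\sA)^{-1}\sB$.
With~$c_1,c_2$ replaced by zero, elimination gives~$u=G^\htop e$ and~$(\mathrm{Id}+GG^\htop)e=y$.
Hence~$a(z)\ne0$, and~$\Phi(z)=\mathrm{Id}-(\mathrm{Id}+GG^\htop)^{-1}$ has norm at most one.
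By continuity, the norm bound holds at every~$z\in\T$ with~$a(z)\ne0$.
At the zeros of~$a$ in~$\T_n$, set~$\Phi(z):=0$ and~$\gamma(z):=\wt x(z)$.
\qed

\subsection{Proofs of Corollaries~\ref{cor:minimax} and~\ref{cor:kalman}}

Integrating the tail in Theorem~\ref{th:oracle}, we get for every~$x$ and every estimator with~$\wt x(y)\in\Sm_{2s}(y)$
\begin{equation}
\label{eq:expectation}
\E\|\wh x-x\|^2\le\E\|\wt x-x\|^2+Cq^2(s+1)\log^3(qn).
\end{equation}
The projection onto~$X(R)$ has risk~$\dist^2(x,X(R))+\dim X(R)$.
Proposition~\ref{prop:projection} and the infimum over~$R$ give~\eqref{eq:upper}.

For Corollary~\ref{cor:kalman}, take~$\wt x=\E[x|y]$ and average~\eqref{eq:expectation} over~$x$.
Since~$\wh x$ is a function of~$y$ and the independent variable~$\eta$, we have~$\E\|\wh x-x\|^2=\E\|\wt x-x\|^2+\E\|\wh x-\wt x\|^2$.

It remains to prove the lower bound.
The class~$\XX_{m,s}$ contains all signals whose first~$m$ channels are arbitrary, whose next channel has an~$s$-sparse Fourier transform, and whose other channels vanish.
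Fix an estimator, and draw the entries of the first~$m$ channels as independent circular Gaussians with variance~$v$.
Whatever the sparse channel is, the average error on the first~$m$ channels is at least the Bayes risk~$mn\,v/(v+1)$.
On the sparse channel, we obtain a randomized estimator of an~$s$-sparse vector in white noise. Its worst-case risk is at least~$c\,s\log(en/s)$, see e.g.~\cite{verzelen}.
Add the two bounds and let~$v\to\infty$.
\qed

\appendix
\section{Auxiliary results}
\label{apx}

\subsection{A uniform deviation bound}

We use the notation of Section~\ref{sec:proofs}, with~$x$ and~$y'$ fixed.
The lemma below is a version, for linear spaces, of the pairwise bound used in~\cite{bellec}.

\begin{lemma}
\label{lem:offset}
There is an absolute constant~$C_0$ with the following property.
Let~$\cV$ be a fixed complex linear space of filters, and let~$u\ge\max\{1,\dim\cV\}$.
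With probability at least~$1-e^{-u}$,
\[
2|\Xi(\Psi)|\le\tfrac14\|\Psi[y'']\|^2+C_0u\qquad\text{for all }\Psi\in\cV\text{ with }\|A_\Psi\|_\op\le6.
\]
\end{lemma}

\begin{proof}
Put~$v:=7u$ and~$\rho(\Psi)^2:=\E\|\Psi[y'']\|^2=\|\Psi[x]\|^2+\varsigma^2\|A_\Psi\|_\sF^2$.
For a fixed~$\Psi$, with probability at least~$1-e^{-v}$,
\begin{equation}
\label{eq:fixed}
|\Xi(\Psi)|\le C_1\big(\rho(\Psi)\sqrt v+\|A_\Psi\|_\op v\big),\qquad
\big|\|\Psi[y'']\|-\rho(\Psi)\big|\le C_1\|A_\Psi\|_\op\sqrt v,
\end{equation}
where~$C_1\ge1$ is absolute.
The first inequality combines the tail bounds for a Gaussian linear form and for a centered Gaussian quadratic form.
For the second, note that~$\|\Psi[x]+A_\Psi\xi''\|$ is~$\|A_\Psi\|_\op$-Lipschitz in~$\xi''$. It therefore concentrates around its mean, and by the Poincar\'e inequality this mean is within~$\varsigma\|A_\Psi\|_\op$ of~$\rho(\Psi)$.
See~\cite{blm} for these facts.

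Consider the norm~$\|\Psi\|_*:=\rho(\Psi)+C_1\sqrt v\|A_\Psi\|_\op$ and the random seminorm~$\omega(\Psi):=\|\Psi[y'']\|+2C_1\sqrt v\|A_\Psi\|_\op$.
The unit sphere of~$(\cV,\|\cdot\|_*)$ has a~$\frac18$-net of at most~$17^{2\dim\cV}\le e^{6u}$ points.
With probability at least~$1-e^{-u}$, \eqref{eq:fixed} holds at all of them. Then, on the net,
\[
|\Xi(\Psi)|\le C_1\sqrt v,\qquad\|\Psi[y'']\|\le1,\qquad\omega(\Psi)\ge1.
\]
The first two bounds extend to the sphere with a factor~$8/7$.
Thus~$\omega\le4\|\cdot\|_*$ on~$\cV$, and so~$\omega\ge1-4/8$ on the sphere.
It follows that~$|\Xi(\Psi)|\le3C_1\sqrt v\,\omega(\Psi)$ on~$\cV$. If~$\|A_\Psi\|_\op\le6$, this gives
\[
2|\Xi(\Psi)|\le6C_1\sqrt v\,\|\Psi[y'']\|+72C_1^2v\le\tfrac14\|\Psi[y'']\|^2+108C_1^2v.\qedhere
\]
\end{proof}

\subsection{Solving the convex program}
\label{apx:comp}

After introducing epigraph variables, the nonlinear terms of the objective in~\eqref{opt} become second-order cone constraints. The norm constraints are linear matrix inequalities of size~$2q$.
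Use orthonormal bases of the spaces~$\cV_\alpha$. Since
\[
\Gamma[y'']=b_\Gamma-(N+N^{-1})A_\Gamma\,\eta,
\]
all coefficients of the program are bounded by a polynomial in~$B:=N+\|\eta\|$, whatever~$y$ is.

The optimal value is at most~$\lambda$.
As~$p_\alpha\le1$ and~$|\sum_\alpha\tr A_{\Gamma_\alpha}|\le3N$, any feasible point of value at most~$\lambda$ satisfies~$\sum_\alpha\|\Gamma_\alpha[y'']\|^2\le2\lambda+12\varsigma^2N$.
So all variables may be confined to a ball of radius~$\mathrm{poly}(B)$.

To get an interior point, set all~$\Gamma_\alpha$ to zero and all epigraph variables to one. Give the weight~$1/(2M)$ to each piece of level below~$L$, and put the remaining weight on the singletons of level~$L$.
Within the affine space defined by the equality constraints, a ball of radius~$1/\mathrm{poly}(B)$ around this point is feasible.
The ellipsoid method~\cite{btn} therefore finds a feasible point within~$1$ of the optimum in~$\mathrm{poly}(N,\log B)$ operations.
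The expectation of this number over~$\eta$ is polynomial in~$N$.

\end{document}
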